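# Greedy's Guarantee in One Pass: Optimal On-Demand Submodular Maximization with Expiring Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming submodular maximization with on-demand requests, items arrive one at a time and a user visits at unpredictable moments. Each visit must be answered irrevocably with at most $k$ items. Greedy is $1/2$-competitive but stores the whole stream, and the known small-memory algorithms lose a further constant factor. We determine when such a loss is necessary.

If items expire at the next visit, no loss is needed. For every monotone submodular objective we give a one-pass $(1/2-\varepsilon)$-competitive algorithm that stores $O_\varepsilon(k)$ candidates and needs no bound on the number of visits. The ratio $1/2$ is optimal even with unlimited memory. The result rests on a general fact: one pass suffices to find a random set $S$ of at most $k$ items to which every item of the stream adds at most $(1+\varepsilon)\,\mathbb E f(S)/k$ in expectation.

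If items survive even one extra visit, a loss is unavoidable. No algorithm that stores a sublinear number of items is $0.498$-competitive, even for two visits at known times.

## 1 Introduction

Wang, Tu, Oettershagen and Gionis [1] introduced on-demand requests into streaming submodular maximization as a model of news recommendation. Their algorithm LMGreedy is $1/2$-competitive and keeps all $N$ items. With small memory they obtain $1/4$ when the number $T$ of visits is known, and a guarantee of at most $1/8$ from an arbitrary upper bound $T'$. This leaves a basic question: **can a small-memory algorithm match greedy?**

There are two obstacles. Small memory alone limits the ratio to $1/2$, already for one visit [5]. Irrevocability alone also limits it to $1/2$. To match greedy, an algorithm must pay for both obstacles with the same factor of two.

**Expiring vs. persistent items.** The answer depends on how long an item stays eligible.

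- An *expiring* item can be shown only at the first visit at or after its arrival. Each page then summarizes what is new.
- A *persistent* item can also be shown at any later visit.

The problem in [1] is defined with persistent items, but expiring items appear there implicitly. Its two streaming baselines restart at each visit. Its example for the bound $1/2$ also needs expiry, since otherwise the item skipped at the first visit can be shown at the second.

**Table 1.** Competitive ratios. Here $\delta\ge1$ is an integer parameter.

| Items | Algorithm | Ratio | Stored candidates |
|---|---|---|---|
| either | LMGreedy [1, 2] | $1/2$ | $O(N)$ |
| persistent | Storm++ [1] | $1/(8\delta)$ | $O(kT'^2/\delta)$ |
| expiring | restarted Sieve++ [4, 7] | $1/3-\varepsilon$ | $O(k/\varepsilon)$ |
| expiring | **Blend** (stochastic coverage) | $1/2-\varepsilon$ | $O(k\varepsilon^{-3}\log(k/\varepsilon))$ |
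| expiring | **Relay** (monotone submodular) | $1/2-\varepsilon$ | $O_\varepsilon(k)$ |
| expiring | any | $\le 1/2$ | unlimited |
| persistent | any | $<0.498$ | $o(N)$ |

**Our contributions.**

- Offline greedy returns a set $S$ with $f(e\mid S)\le f(S)/k$ for every item $e$. Our main result, Theorem 3.4, obtains this inequality in one pass, in expectation and up to a factor $1+\varepsilon$.
- This yields the optimal ratio $1/2-\varepsilon$ for expiring items, for any number of visits and with no oracle calls at request time (Corollary 3.5).
- For the stochastic coverage objective of [1], a simple algorithm achieves the same ratio with memory polynomial in $1/\varepsilon$ (Theorem 3.1).
- For the persistent problem of [1], sublinear memory cannot match LMGreedy (Theorem 4.2). The proof uses two visits, so the expiry assumption cannot be relaxed by even one visit.

**Notation and background.** All set functions are monotone, submodular and zero on $\emptyset$. We write $f(A\mid B)=f(A\cup B)-f(B)$ and $[n]=\{1,\dots,n\}$. For a vector $x\ge 0$, $|x|$ is the sum of its entries. The notation $O_\varepsilon$ hides a factor $\exp(\mathrm{poly}(1/\varepsilon))$.

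### Related work

Under a cardinality constraint, threshold algorithms achieve $1/2-\varepsilon$ in one pass [3, 4], which is optimal [5]. For partition and general matroids the one-pass ratio is about $0.3178$ [8, 9], and Hajiaghayi, Mittal and Monemizadeh [10] recently proved it optimal. Expiring items form a partition matroid whose parts arrive one after another. We show that this arrival order raises the optimal ratio to $1/2$, even if each part must be decided as soon as it ends.

Choosing greedily within each part gives $1/2$ [2]. Using an $\alpha$-approximation within each part gives $\alpha/(1+\alpha)$ [7], which explains the $1/3$ in Table 1. Kapralov, Post and Vondrák [6] showed that efficient online algorithms cannot beat $1/2$ for coverage welfare unless NP = RP.

Several of our tools have precedents. Trees of guessed marginal values appear in [11, 12]. Minimax arguments produce stable lotteries in committee selection [14], and produce sets robust to future additions when all current items are accessible [13]. The concave Poisson extension of coverage comes from [15], and its gradient serves as a certificate in [16]. Our hard instances adapt the hiding idea of [5]. The new ingredient is a game over the positions of the stream, which the algorithm can solve after it has discarded almost all items.

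## 2 On-demand requests with expiring items

**Problem setting.** Items $e_1,\dots,e_N$ arrive in order. Visits occur just after the items at positions $r_1<\dots<r_T$, and we set $r_0=0$. The stream and the visits are fixed in advance and unknown to the algorithm. At visit $t$ the algorithm outputs a page $S_t$ of at most $k$ items. Let $G_t=S_1\cup\dots\cup S_t$, with $G_0=\emptyset$.

**Objective function.** The payoff is $f(G_T)$, where $f$ is given by a value oracle. In *stochastic coverage* [1], item $e$ is a set of topics with a click probability $p_e$, and
$$f(S)=\sum_{j}\Big(1-\prod_{e\in S:\,j\in e}(1-p_e)\Big).$$

**Problem 2.1.** Choose $S_t\subseteq\{e_i:r_{t-1}<i\le r_t\}$ at each visit so as to maximize $\mathbb E f(G_T)$.

In the persistent version, $S_t$ may contain any $e_i$ with $i\le r_t$. An algorithm is $\rho$-competitive if $\mathbb Ef(G_T)$ is at least $\rho$ times the value of the best feasible sequence of pages.

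We measure memory by the number of stored candidates. Like LMGreedy, our algorithms also record what they have already shown. This takes $kT$ identifiers, or one number per topic for stochastic coverage.

**Reduction to stable sets.**

**Definition 2.2.** A random set $S$ of at most $k$ items is *$\varepsilon$-stable* for a function $g$ on a stream if every item $e$ of the stream satisfies
$$\mathbb E\,g(e\mid S)\le(1+\varepsilon)\,\frac{\mathbb E\,g(S)}{k}.$$

**Lemma 2.3.** Suppose that, given $G_{t-1}$, the page $S_t$ is $\varepsilon$-stable for $f(\cdot\mid G_{t-1})$ on the items that arrived since the previous visit. Then the algorithm is $1/(2+\varepsilon)$-competitive for Problem 2.1.

Threshold algorithms do not directly give stability. A run that accepts items of marginal value at least $\lambda$ can end in two ways. If it fills its $k$ places, it has value at least $k\lambda$ but says nothing about later items. If it does not, it bounds every marginal value by $\lambda$ but may have little value. Either outcome suffices for a $1/2$-approximation, whereas stability needs both. Refining the thresholds does not help, because the size of a run can jump as $\lambda$ varies.

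## 3 Algorithms with limited memory

Fix a function $g$ and the stream between two visits. Let $g_{\max}$ be the largest singleton value seen so far. If $g_{\max}=0$ we output $\emptyset$. We take $1/\varepsilon$ to be a sufficiently large integer, prove $O(\varepsilon)$-stability, and rescale $\varepsilon$.

### 3.1 A first algorithm for stochastic coverage

Let $g=f(\cdot\mid G_{t-1})$, and let $q_j$ be the probability that $G_{t-1}$ leaves topic $j$ uncovered. For a vector $x\ge0$ indexed by items, define
$$F(x)=\sum_j q_j\Big(1-\prod_{e:\,j\in e}\big(1-p_e+p_e\exp(-x_e)\big)\Big).$$
The algorithm averages the two runs on either side of the jump.

**Algorithm 1: Blend.**

1. For each integer power $\lambda$ of $1+\varepsilon$ with $\lambda\ge\varepsilon g_{\max}/k$, keep a vector $x$, initially zero. Call this run *full* if $|x|=k/\varepsilon$. Runs with $\lambda>g_{\max}$ are zero and need no storage.
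2. When $e$ arrives, each run with $\partial_eF(x)>(1+\varepsilon)\lambda$ sets
$$x_e=\min\{\ln(\partial_eF(x)/\lambda),\ k/\varepsilon-|x|\}.$$
3. At a request, take the smallest kept $\lambda$ whose run $x$ has $|x|\le k$. Let $x'$ be the run at threshold $\lambda/(1+\varepsilon)$.
   - If that threshold is not kept, set $z=x$.
   - If $x'$ is not full, let $z$ be the convex combination of $x$ and $x'$ with $|z|=k$.
   - If $x'$ is full, set $z=x+\theta x'$ with $\theta$ chosen so that $|z|=k$.
4. Make $k$ independent draws, each giving $e$ with probability $z_e/k$ and nothing otherwise. Output the set of items drawn.

**Theorem 3.1.** For stochastic coverage, Blend outputs an $O(\varepsilon)$-stable set. It stores $O(k\varepsilon^{-3}\log(k/\varepsilon))$ items and evaluates $O(\varepsilon^{-1}\log(k/\varepsilon))$ partial derivatives per arrival.

### 3.2 An optimal algorithm for all monotone submodular functions

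Blend relies on $F$ being concave with convex partial derivatives. Both properties fail for general submodular functions. We can still choose between two runs at random, but this meets the budget only in expectation.

We therefore cut the stream into $L$ windows and give each window about $k/L$ places in expectation. The total size is then concentrated. The difficulty is that different windows end up with different thresholds, while stability needs one bound for all items. We resolve this by choosing the windows at random after the pass.

Let $v$ be the largest value of a set of at most $k$ items seen so far. Assume for now that we know an upper bound $V\ge v$, and put $\gamma=\varepsilon V/k$. We use two parameter settings.

- **Small $k$** ($k<\varepsilon^{-6}$): $L=k$, $s=1$ and $c=0$.
- **Large $k$** ($k\ge\varepsilon^{-6}$): $L=\varepsilon^{-4}$, $c=\lfloor(1-2\varepsilon)\varepsilon k/L\rfloor$ and $s=c/\varepsilon$.

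For large $k$ we have $\varepsilon k/L\ge1/\varepsilon$, and hence
$$(1-3\varepsilon)k\le Ls\le(1-2\varepsilon)k,\qquad Lc\le\varepsilon k.\tag{1}$$

**One window.** An *offer* consists of a price $\lambda\ge\gamma$ and the distribution of a random set $X$ with at most $1+1/\varepsilon$ outcomes. The offer *current at time $t$* is the one held after item $t$ has been processed.

**Lemma 3.2.** Fix a base set $U$ and a starting time. There is a deterministic one-pass procedure that holds an offer from its first item onward and makes $O(\varepsilon^{-7})$ offers in total. Each offer satisfies the following.

- (a) $\mathbb E|X|\le s$ and $|X|\le s/\varepsilon$. For small $k$, $|X|\le1$.
- (b) $\mathbb E\,g(X\mid U)\ge(1-\varepsilon)s(\lambda-\gamma)$.
- (c) Each outcome $X$ has a *patch* $X^+$ of at most $c$ stored items such that $g(e\mid U\cup X\cup X^+)\le\lambda$. This holds for every item $e$ from the starting time through the last time at which the offer is current.

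**Many windows.** We maintain a tree with $L$ levels, in which every node runs this procedure. The root has base $\emptyset$ and starts at the first item. When a node above level $L$ with base $U$ makes an offer, it creates one child for each outcome $X$. The child has base $U\cup X$ and starts by reading the current item. Nodes keep running after they create children. The tree has $O_\varepsilon(1)$ nodes.

Start a new *phase* at every item at which some node makes an offer. At a request there are $P=O_\varepsilon(1)$ phases, and all offers are constant within each phase.

A *schedule* is a sequence $\sigma$ of integers with $1=\sigma_0\le\sigma_1\le\dots\le\sigma_L=P$. It defines a random walk from the root. At level $i$, take the node's offer in phase $\sigma_i$ and call its price $\lambda_i$. Draw its set $X_i$ and, if $i<L$, move to the corresponding child. That child started no later than the first item of phase $\sigma_i$, so the walk is well defined. Its result is
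$$Z=\bigcup_{i=1}^L\,(X_i\cup X_i^+).$$

For a phase $q$, define
$$\pi_\sigma(q)=\min\{\mathbb E\lambda_i:\sigma_{i-1}\le q\le\sigma_i\},\qquad \bar\pi_\sigma=\frac1L\sum_{i=1}^L\mathbb E\lambda_i ,$$
with expectations taken over the walk. The first quantity bounds the expected marginal value of every item in phase $q$. The second measures the value gained per place on the page. Both can be computed from the stored offers alone.

**Lemma 3.3.** There is a distribution $\mu$ on schedules such that $\mathbb E_{\sigma\sim\mu}\,\pi_\sigma(q)\le\mathbb E_{\sigma\sim\mu}\,\bar\pi_\sigma$ for every phase $q$.

**Algorithm 2: Relay, for a given $V$.**

1. During the pass, maintain the tree. Also maintain a reserve set $W$, initially empty, which accepts $e$ whenever $g(e\mid W)>V/k$.
2. At a request, find $\mu$ by solving a linear program of size $O_\varepsilon(1)$.
3. Draw $\sigma\sim\mu$ and perform its walk. Output $S=Z$ if $|Z|\le k$, and $S=W$ otherwise.

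The full algorithm runs one copy for each of $O(\log(k/\varepsilon))$ guesses of $V$, as described in Appendix B.

**Theorem 3.4.** For every monotone submodular $g$, every $k$ and every $\varepsilon>0$, Relay outputs an $\varepsilon$-stable set after one pass. It stores $O_\varepsilon(k)$ items and numbers, makes $O_\varepsilon(\log 2k)$ oracle calls per arrival, and makes no oracle calls at a request.

Restarting after each visit and applying Lemma 2.3 gives the competitive ratio.

**Corollary 3.5.** Problem 2.1 has a $(1/2-\varepsilon)$-competitive algorithm that stores $O_\varepsilon(k)$ candidates and needs no information about $N$ or $T$.

The same proof allows a different page size for each visit, provided it is known when that visit's items begin to arrive.

## 4 Lower bounds

The first bound shows that more memory would not improve Corollary 3.5. We include it for completeness, since it comes from the same construction as the second.

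**Proposition 4.1.** For every $k$, no randomized algorithm for Problem 2.1 has a ratio above $1/2$, even with unlimited memory and computation.

For the second bound, an algorithm has *storage* $M$ if it holds at most $M$ items at a time and can show only items that it holds. A dropped item cannot be recovered. We do not restrict computation or any other information that the algorithm keeps.

**Theorem 4.2.** For every sufficiently large $k$ there is $c_k>0$ such that no randomized algorithm with storage $c_kN$ is $0.498$-competitive with persistent items. This holds for stochastic coverage with all click probabilities equal to $1$, even if $T=2$ and both visit times are known.

In the hard instance, the best use of one page differs from the best use of two. The algorithm must fill its first page before it learns whether newer items will claim the second.

## 5 Conclusion

With expiring items, $O_\varepsilon(k)$ stored candidates give the same competitive ratio as the entire stream, up to $\varepsilon$. With items that survive one extra visit, no sublinear amount of storage does. We do not determine the optimal ratio for persistent items. It also remains open whether Theorem 3.4 holds deterministically, or with memory polynomial in $1/\varepsilon$.

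## References

[1] H. Wang, S. Tu, L. Oettershagen, A. Gionis. Streaming stochastic submodular maximization with on-demand user requests. NeurIPS 2025; arXiv:2601.10901.

[2] M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study 8, 1978.

[3] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. KDD 2014.

[4] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, A. Karbasi. Submodular streaming in all its glory. ICML 2019.

[5] M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. J. ACM, 2023.

[6] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: greedy is optimal. SODA 2013.

[7] P. Goundan, A. Schulz. Revisiting the greedy approach to submodular set function maximization. Manuscript, 2007.

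[8] T-H. H. Chan, Z. Huang, S. Jiang, N. Kang, Z. G. Tang. Online submodular maximization with free disposal. arXiv:1610.07770.

[9] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, R. Zenklusen. Streaming submodular maximization under matroid constraints. arXiv:2107.07183.

[10] M. Hajiaghayi, D. Mittal, M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.

[11] P. Garg, S. Kale, L. Rohwedder, O. Svensson. Robust algorithms under adversarial injections. ICALP 2020.

[12] C.-C. Huang, N. Kakimura, S. Mauras, Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. SIAM J. Discrete Math., 2022.

[13] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, M. Zadimoghaddam. The cost of consistency: submodular maximization with constant recourse. STOC 2025.

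[14] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. EC 2019.

[15] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms. STOC 2011.

[16] S. Fu, Q. Zhang, D. Tao. A sharp barrier of consistent submodular maximization. arXiv:2609.09986.

## Appendix

## A Omitted proofs of Section 2

**Proof of Lemma 2.3.** Let $O_1,\dots,O_T$ be optimal pages, with union $O$. They do not depend on the algorithm's randomness. By monotonicity and submodularity,
$$f(O)\le f(G_T)+\sum_t\sum_{o\in O_t}f(o\mid G_t).$$
By stability and $|O_t|\le k$, the $t$-th inner sum has expectation at most $(1+\varepsilon)\,\mathbb E[f(G_t)-f(G_{t-1})]$. Summing over $t$ gives $f(O)\le(2+\varepsilon)\,\mathbb Ef(G_T)$. ∎

## B Omitted proofs of Section 3

**Proof of Theorem 3.1.** Expanding over the click outcomes writes $g$ as a weighted coverage function. That is, there are sets $C_u$ of items and weights $a_u\ge0$ with $g(S)=\sum_ua_u\mathbf 1[S\cap C_u\ne\emptyset]$. Writing $x(C)=\sum_{e\in C}x_e$, we have
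$$F(x)=\sum_ua_u\big(1-\exp(-x(C_u))\big),\qquad \partial_eF(x)=\sum_{u:\,e\in C_u}a_u\exp(-x(C_u)).$$
Thus $F$ is nondecreasing and concave, and each $\partial_eF$ is nonincreasing and convex. Also $g(\{e\})\le F(x)+\partial_eF(x)$.

The output misses $C_u$ with probability $(1-z(C_u)/k)^k\le\exp(-z(C_u))$. Hence $\mathbb Eg(S)\ge F(z)$ and $\mathbb Eg(e\mid S)\le\partial_eF(z)$. It suffices to show that $k\,\partial_eF(z)\le(1+O(\varepsilon))F(z)$.

Raising $x_e$ by $t$ multiplies $\partial_eF$ by $\exp(-t)$. A run at threshold $\lambda$ therefore adds mass only while the derivative is at least $\lambda$, so $F(x)\ge\lambda|x|$. If the run is not full, then $\partial_eF(x)\le(1+\varepsilon)\lambda$ for every item seen. Consider the three cases of step 3.

1. Here $\lambda<(1+\varepsilon)\varepsilon g_{\max}/k$, so $\partial_eF(z)\le g_{\max}/(2k)$ for all $e$. Applying $g(\{e\})\le F(z)+\partial_eF(z)$ to the best singleton gives $F(z)\ge g_{\max}/2$.
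2. Convexity gives $\partial_eF(z)\le(1+\varepsilon)\lambda$. Concavity gives $F(z)\ge\lambda k/(1+\varepsilon)$.
3. Since $z\ge x$, again $\partial_eF(z)\le(1+\varepsilon)\lambda$. Since $\theta\le\varepsilon$, we have $F(z)\ge(1-\theta)F(x)+\theta F(x')\ge(1-\varepsilon)\lambda k$.

There are $O(\varepsilon^{-1}\log(k/\varepsilon))$ kept thresholds up to $g_{\max}$. In each run, all positive coordinates but one are at least $\ln(1+\varepsilon)$. Each run therefore stores $O(k/\varepsilon^2)$ items. ∎

**Proof of Lemma 3.2.** *Small $k$.* Keep the first item $e^*$ that maximizes $\lfloor g(e\mid U)/\gamma\rfloor$. Offer $X=\{e^*\}$ at price $\lambda=\gamma(\lfloor g(e^*\mid U)/\gamma\rfloor+1)$, with an empty patch. Properties (a)–(c) are immediate. Since $g(e\mid U)\le V$, there are at most $1+k/\varepsilon$ offers.

*Large $k$.* Let $J=\lfloor k/(\varepsilon s)\rfloor+1=O(\varepsilon^{-5})$. Keep runs $A_1,\dots,A_J$, initially empty. A run is *full* if it has $s/\varepsilon$ items. Run $A_j$ accepts $e$ if it is not full and $g(e\mid U\cup A_j)\ge j\gamma$. Since $s/\varepsilon\le k$,
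$$j\gamma|A_j|\le g(A_j\mid U)\le V.$$
As $J\gamma>V/s$, we always have $|A_J|<s$.

Make an offer after the first item, and after each item that raises some $|A_j|$ to a multiple of $c$. Since $s/\varepsilon=c/\varepsilon^2$, there are at most $1+J/\varepsilon^2$ offers, and a run becoming full always triggers one.

To make an offer, take the least $j$ with $|A_j|\le s$. Put $\lambda=j\gamma$ and $A=A_j$. If $j>1$, put $B=A_{j-1}$, so that $|B|>s$.

1. If $j=1$, let $X=A$. The right side of (b) is zero.
2. If $B$ is not full, choose $X\in\{A,B\}$ so that $\mathbb E|X|=s$. Both outcomes satisfy $g(X\mid U)\ge(\lambda-\gamma)|X|$, which gives (b).
3. If $B$ is full, split it into $1/\varepsilon$ consecutive parts of size $s$. With probability $\theta=1-|A|/s$, let $X$ be the union of $A$ and a uniformly random part. Otherwise let $X=A$. By submodularity and monotonicity,
$$\begin{aligned}\mathbb Eg(X\mid U)&\ge g(A\mid U)+\theta\varepsilon\, g(B\mid U\cup A)\\&\ge(1-\varepsilon)g(A\mid U)+\theta\varepsilon\, g(B\mid U)\\&\ge(1-\varepsilon)\lambda|A|+(\lambda-\gamma)(s-|A|),\end{aligned}$$
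which gives (b).

Property (a) holds in each case.

For (c), every outcome $X$ contains a run that is not full and has threshold at most $\lambda$. Let $X^+$ consist of the further items that this run accepts while the offer is current. During that time the run does not reach the next multiple of $c$. So $|X^+|<c$ and the run does not become full. Every item read is therefore either in $X\cup X^+$, or was rejected with marginal value below $\lambda$ with respect to a subset of $U\cup X\cup X^+$. ∎

**Proof of Lemma 3.3.** Consider the finite zero-sum game in which one player picks $\sigma$, the other picks $q$, and the first receives $\bar\pi_\sigma-\pi_\sigma(q)$. By the minimax theorem, it suffices to find, for each distribution $y$ on phases, a schedule with $\mathbb E_{q\sim y}\,\pi_\sigma(q)\le\bar\pi_\sigma$.

Let $Q:(0,1]\to[P]$ be the quantile function of $y$. It is nondecreasing, and $Q(u)$ has law $y$ when $u$ is uniform. Set $\sigma_i=Q(i/L)$ for $0<i<L$. For $u\in((i-1)/L,\,i/L]$ we have $\sigma_{i-1}\le Q(u)\le\sigma_i$, and hence $\pi_\sigma(Q(u))\le\mathbb E\lambda_i$. Integrating over $u$ proves the claim. ∎

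**Proof of Theorem 3.4.** First suppose that $V\ge v$ is given. Let $\pi=\mathbb E_{\sigma\sim\mu}\,\bar\pi_\sigma$, and note that $\pi\ge\gamma$.

*Marginal values.* Fix $\sigma$ and an item $e$ in phase $q$. Suppose that $\sigma_{i-1}\le q\le\sigma_i$. The node at level $i$ of the walk started no later than the first item of phase $\sigma_{i-1}$, and its chosen offer is current throughout phase $\sigma_i$. Property (c) then gives $g(e\mid Z)\le\lambda_i$. So the expectation of $g(e\mid Z)$ over the walk is at most $\pi_\sigma(q)$. By Lemma 3.3,
$$\mathbb E\,g(e\mid Z)\le\pi.\tag{2}$$

*Value.* The base at level $i$ is $X_1\cup\dots\cup X_{i-1}$. Summing (b) over the levels and using $Ls\ge(1-3\varepsilon)k$ gives
$$\mathbb E\,g(Z)\ge(1-\varepsilon)Ls(\pi-\gamma)\ge(1-4\varepsilon)k(\pi-\gamma).\tag{3}$$

*Size.* For small $k$ we always have $|Z|\le k$. For large $k$, fix $\sigma$ and let
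$$D=\sum_{i=1}^L\Big(|X_i|-\mathbb E\big[\,|X_i|\ \big|\ \text{the first } i-1\text{ draws}\big]\Big).$$
By (a) and (1), $|Z|\le Ls+Lc+D\le(1-\varepsilon)k+D$. The terms of $D$ are martingale differences, so
$$\mathbb ED^2\le\sum_i\mathbb E|X_i|^2\le Ls^2/\varepsilon\le\varepsilon^3k^2 .$$
The event $|Z|>k$ implies $D>\varepsilon k$. The second-moment bound gives
$$\Pr[D>\varepsilon k]\le\varepsilon,\qquad \mathbb E[D\,\mathbf 1_{D>\varepsilon k}]\le\varepsilon^2k.$$
By subadditivity, $g(Z)\le V\lceil|Z|/k\rceil\le V(2+D/k)$. Therefore
$$\Pr[\,|Z|>k\,]\le\varepsilon,\qquad\mathbb E\big[g(Z)\,\mathbf 1_{|Z|>k}\big]\le3\varepsilon V.\tag{4}$$

*The output.* The reserve $W$ has fewer than $k$ items, because $k$ accepted items would have value above $V$. Also $g(e\mid W)\le V/k$ for every $e$. Combining this with (2)–(4),
$$\mathbb Eg(e\mid S)\le\pi+\gamma,\qquad \mathbb Eg(S)\ge(1-4\varepsilon)k(\pi-\gamma)-3\varepsilon V.$$
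Since $k\gamma=\varepsilon V$ and $\mathbb Eg(S)\le V$, we conclude that
$$k\,\mathbb Eg(e\mid S)\le\mathbb Eg(S)+O(\varepsilon)V.\tag{5}$$

*Guessing $V$.* We use the guessing scheme of [3, 4]. With constant accuracy, Sieve-Streaming++ [4] maintains a set of at most $k$ items with value at least $v/3$. It stores $O(k)$ items and makes $O(\log 2k)$ calls per arrival. Let $\hat v\in[v/3,v]$ be the largest value it has found so far.

On each arrival, first update $\hat v$ and $g_{\max}$. Then pass the item to one copy of Algorithm 2 for each integer power $V$ of two in the interval
$$[\,3\hat v,\ kg_{\max}/\varepsilon\,].$$
Both endpoints are nondecreasing, so each copy runs during one interval of time. Every live copy has $V\ge v\ge g_{\max}$, so there are $O(\log(k/\varepsilon))$ of them.

At a request, use the least power of two $V\ge3\hat v$. It is live, because $V<6v\le6kg_{\max}\le kg_{\max}/\varepsilon$. An item that arrived before this copy started has singleton value below $\varepsilon V/k$. Hence (5) holds for every item of the stream, with error $O(\varepsilon)v$.

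Applying (5) to the items of an optimal set gives $v\le2\,\mathbb Eg(S)+O(\varepsilon)v$. Thus $v\le3\,\mathbb Eg(S)$ for small $\varepsilon$, and (5) shows that $S$ is $O(\varepsilon)$-stable.

*Complexity analysis.* Each copy has $O_\varepsilon(1)$ runs and makes $O_\varepsilon(1)$ oracle calls per arrival. For small $k$ it stores $O_\varepsilon(1)$ items.

For large $k$, each run and the reserve hold at most $k$ items, each accepted with marginal value at least $\gamma$. Each therefore holds at most $v/\gamma=(k/\varepsilon)(v/V)$ items. Summing over the powers of two $V\ge v$ gives $O_\varepsilon(k)$ items in total. Bases, outcomes and patches are unions of segments of runs, so $O_\varepsilon(1)$ numbers per copy describe them. A request uses only the stored items and numbers. ∎

## C Omitted proofs of Section 4

### C.1 The construction

Let $1/\eta$ be an integer, let $H=\eta^{-2}$, and let $m\ge\eta^{-3}$. Put $w=1/\sqrt2$ and $\tau=\ln(1/w)$. Terms $o(1)$ tend to zero as $\eta\to0$, uniformly in $m$ and in the parameter $n$ below.

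A *topic* is an outcome of the following independent choices:

- a birth block $\beta$, uniform in $[m-H+1]$;
- a label, uniform in $\{1,2\}$;
- a mark $\xi_{b,i}\sim\mathrm{Bernoulli}(\eta)$ for each $b\in[m]$ and $i\in[n]$.

The weight of a topic is its probability. The weights are rational, so duplicating topics gives an unweighted instance. All click probabilities are $1$.

Draw $h_1,\dots,h_m$ independently and uniformly from $[n]$. A topic is *alive* at block $b$ if $\beta\le b<\beta+H$ and $\xi_{b',h_{b'}}=0$ for all $\beta\le b'<b$. Its *age* there is $\eta(b-\beta+1)$.

The blocks arrive in order. Block $b$ consists of $n$ groups, and group $i$ contains three items. Each of them is a subset of the topics that are alive at $b$ and have $\xi_{b,i}=1$:

- two *half items*, containing those with label $1$ and label $2$, respectively;
- one *late item*, containing those of age greater than $\tau$.

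The items of group $h_b$ in block $b$ are *hidden*, and all other items are *ordinary*. The stream up to the end of block $b$ depends only on $h_1,\dots,h_{b-1}$, so it is independent of $h_b$.

For an exponential random variable $\Lambda$ of mean $1$ and for $x,y\ge0$, define
$$\Gamma(x,y)=1-\mathbb E\exp\big(-\tfrac y2\Lambda-x(\Lambda-\tau)_+\big).$$
This function is concave and nondecreasing. Integrating separately over $\Lambda\le\tau$ and $\Lambda>\tau$ gives
$$\Gamma(x,y)=1-\frac{1-w^{t}}{t}-\frac{w^{t}}{t+x},\qquad t=1+\frac y2.$$
In particular, $\Gamma(x,0)=wx/(1+x)$.

**Lemma C.1.** The following hold for every $h_1,\dots,h_m$.

1. The $2m$ hidden half items cover weight $1-o(1)$. The $m$ hidden late items cover weight $w-o(1)$.
2. Any multiset of $xm$ ordinary late items and $ym$ ordinary half items covers weight at most $\Gamma(x,y)+o(1)$, uniformly for bounded $x$ and $y$.

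**Proof.** Let $\ell$ be the number of blocks at which a random topic is alive. It is geometric with parameter $\eta$, truncated at $H$, and independent of $\beta$ and of the label. The truncation has probability $o(1)$, and $\eta\ell$ converges in law to $\Lambda$.

Unless truncation occurs, a hidden half item covers the topic at its last alive block. The hidden late item of that block also covers it if $\eta\ell>\tau$. This proves the first claim.

For the second claim, condition on $\beta$, the label and the marks $\xi_{b,h_b}$. Let $\nu$ count the chosen items that would cover the topic if their group's mark were $1$. The remaining marks are independent, so the topic is uncovered with probability at least $(1-\eta)^\nu$. Averaging over $\beta$ and the label,
$$\mathbb E[\nu\mid\ell]\le\frac{m}{m-H+1}\Big(\frac y2\,\ell+x\big((\ell-\tau/\eta)_++1\big)\Big).$$
By Jensen's inequality, the uncovered weight is at least $\mathbb E\,(1-\eta)^{\mathbb E[\nu\mid\ell]}$. This is at least $1-\Gamma(x,y)-o(1)$. ∎

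### C.2 Omitted proofs

**Proof of Proposition 4.1.** Take $k$ independent copies of the construction on disjoint topics, keeping only the late items. Before visit $b$, present block $b$ of every copy. The hidden items form feasible pages of total value $kw-o(1)$.

Each item shown by the algorithm is hidden with probability $1/n$. So, except with probability at most $km/n$, it shows only ordinary items. If it shows $x_im$ ordinary items from copy $i$, then $\sum_ix_i\le k$. By Lemma C.1 and concavity, their value is at most
$$\sum_i\frac{wx_i}{1+x_i}+o(1)\le\frac{kw}2+o(1).$$
Take $\eta$ small and then $n$ large, and fix the hidden indices by averaging. ∎

**Proof of Theorem 4.2.** Let $m=k$. Present one copy of the construction, followed by the first visit. Then present one of two continuations, followed by the second visit.

- *Quiet:* $kn$ empty items. The $2k$ hidden half items fill both pages, so the optimum is at least $1-o(1)$.
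- *Busy:* the $kn$ late items of an independent copy on disjoint topics. The hidden late items of the two copies give an optimum of at least $2w-o(1)$.

Both streams have length $N=4kn$ and the same visit times.

At the end of any block, the stored items are independent of that block's hidden index. With storage $M$, the probability of ever showing a hidden item is therefore at most $2kM/n=8k^2M/N$. For $M\le c_kN$ and $c_k=\eta/(8k^2)$, this is at most $\eta$. Hidden items thus contribute $o(1)$ to the expected value.

Let $y_1k$ be the expected number of ordinary half items on the first page. It does not depend on the continuation, so we may choose the continuation according to its value.

*Case $y_1\le1/2$.* Use the quiet stream. Let $xk$ and $yk$ be the expected numbers of ordinary late and half items on both pages. Then $x+y\le2$ and $y\le3/2$. By Lemma C.1 and concavity, the expected value is at most $\psi(y)+o(1)$, where $\psi(y)=\Gamma(2-y,y)$. The function $\psi$ is concave, with $\psi(2)=1/2$ and
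$$\psi(3/2)=\frac37+\frac8{63}\,2^{-7/8}<0.4979.$$
Since $\psi(3/2)<\psi(2)$, concavity gives $\psi(y)\le\psi(3/2)$ for $y\le3/2$. The ratio is at most $0.4979+o(1)$.

*Case $y_1>1/2$.* Use the busy stream. Define $x$ and $y$ as before for the first copy, and let $zk$ be the expected number of ordinary items shown from the second. Then $x+y+z\le2$ and $y>1/2$. The expected value is at most $\phi(y)+o(1)$, where
$$\phi(y)=\max\{\Gamma(x,y)+\Gamma(z,0):\ x,z\ge0,\ x+z\le2-y\}.$$
The function $\phi$ is concave, and the choice $x=z=1$ gives $\phi(0)\ge w>0.707$.

At $y=1/2$ we have $(5/4+x)+(1+z)\le15/4$. By the Cauchy–Schwarz inequality,
$$\frac{w^{5/4}}{5/4+x}+\frac{w}{1+z}\ge\frac4{15}\big(w^{5/8}+w^{1/2}\big)^2 .$$
Therefore
$$\phi(1/2)\le\frac15+\frac45w^{5/4}+w-\frac4{15}\big(w^{5/8}+w^{1/2}\big)^2<0.7033.$$
Since $\phi(1/2)<\phi(0)$, concavity gives $\phi(y)\le\phi(1/2)$ for $y\ge1/2$. The ratio is at most $0.7033/(2w)+o(1)<0.4974+o(1)$.

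For small $\eta$, both ratios are below $0.498$. Averaging over the hidden indices gives a fixed stream on which the algorithm fails. ∎
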